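# ESTIMATING THE ERROR DISTRIBUTION AND ITS EXPECTILES IN HIGH-DIMENSIONAL REGRESSION WITH GAUSSIAN DESIGN

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine how accurately the error law of a linear regression can be learned when the design is standard Gaussian and $p=O(n)$. Suppose that at most $s\le n$ coefficients are nonzero, and that the i.i.d. errors have mean zero and bounded variance but are otherwise arbitrary. Up to logarithmic factors, the minimax error is $n^{-1/2}+(s/n)^{3/4}$ for the distribution function and $n^{-1/2}+(s/n)^{5/4}$ for every expectile other than the mean. For Hölder densities and nonsparse coefficients, bounded in norm when $p>n/10$, we obtain the rates up to constants. They have an elbow at smoothness $1/2$. Below the elbow, no polynomial-time estimator attains them for all $p$, unless worst-case lattice problems have polynomial-time quantum algorithms. Finally, we treat the heteroscedastic model of the high-dimensional Newey–Powell test, with $p\asymp n$, bounded coefficient norms, bounded fourth moments and a nondegenerate error variance. There the minimax rate for an error expectile other than the mean is $(\log n)^{-1/2}$.

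## 1 Introduction

Many regression procedures need the distribution of the errors, or some feature of it, as an input. Examples are the residual bootstrap, goodness-of-fit tests, and the tuning of robust and asymmetric loss functions. With few covariates one replaces errors by residuals. With many covariates this replacement is inaccurate, and it has not been known how much of the damage can be repaired.

Our starting point is the heteroscedasticity test of Zhou and Zou (2023), who adapt the test of Newey and Powell (1987) to the model
$$Y=X^\top\beta+(1+X^\top\gamma)\varepsilon \tag{1.1}$$
with Gaussian covariates and $n/p\to\delta\in(0,1]$. Their loss function, their approximate message passing algorithm and their power formula all contain the $\tau$th expectile $u_\tau$ of $\varepsilon$. They estimate it from residuals, or by the method of Gu and Zou (2016), and support these choices by simulation. They also note that heteroscedasticity makes this step difficult. The exact asymptotics for Huber regression in Zhou, Venkataramanan and Zou (2026) likewise depend on the error law. We ask how well $u_\tau$, and the law $F$ of $\varepsilon$, can be estimated by any method.

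Earlier work mostly studies particular estimators. The residual empirical process in fixed dimension goes back to Koul (1969). Portnoy (1986) and Mammen (1996) showed, under smoothness conditions, that it has a bias of order $p/n$, which matters once $p$ is of order $\sqrt n$; see also Chen and Lockhart (2001). Bickel and Freedman (1983) showed that the residual bootstrap can fail when $p\asymp n$, and El Karoui and Purdom (2018) proposed deconvolution as a remedy. Gibbs, Cherian and Candès (2025) calibrate quantile regression in that regime, but their target is predictive coverage and not $F$. Efromovich (2005) obtained sharp minimax results for the error density in univariate nonparametric regression, where the unknown mean costs nothing. To our knowledge, the minimax cost of a growing dimension has not been determined.

We answer the question for Gaussian designs. For $\gamma=0$, bounded error variance, $\tau\ne1/2$ and $p=\lceil n^\alpha\rceil$ unrestricted coefficients with $0<\alpha<1$, the best possible error is $n^{-1/2}+(p/n)^{e}$ up to a factor $n^{o(1)}$. The exponent $e$ is as follows.

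| Error law | Distribution function | Expectile |
|---|---|---|
| Arbitrary | $3/4$ | $5/4$ |
| Hölder density of order $\nu$ | $\{1+\max(\nu,\frac12)\}/2$ | $\{2+\max(\nu,\frac12)\}/2$ |
| The same, in polynomial time (assuming lattice hardness) | $(1+\nu)/2$ | $(2+\nu)/2$ |

The first row may be surprising. Out-of-sample least-squares residuals estimate a uniform distribution function with error at least of order $(p/n)^{1/2}$, and they are inconsistent in the supremum norm if $F$ has an atom. However, a feature of $F$ that is sharp enough to be badly blurred also helps to locate $\beta$. We use this through a reflection symmetry of the data. As a result, an arbitrary law is no harder, up to logarithms, than a density with half a derivative.

Several of our tools are borrowed. Deconvolution kernels come from Carroll and Hall (1988), Stefanski and Carroll (1990) and Fan and Truong (1993), and high-frequency alternatives from Fan (1991). The rate $(\log n)^{-1/2}$ for an absolute moment under Gaussian noise is familiar from Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Those lower bounds do not apply directly here, because the blur is created by the statistician's own estimate of $\beta$. Compton and Valiant (2025) compare square roots of reflected counts to estimate a univariate location. Our hardness result rests on Bruna, Regev, Song and Tang (2021). Related hardness results for learning the regression function are in Song, Zadik and Bruna (2021) and Diakonikolas, Gao, Kane, Lafferty and Pensia (2025).

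Section 2 fixes the model. Section 3 treats arbitrary error laws, and Section 4 gives exact rates for smooth ones. Section 5 concerns computation. Section 6 returns to the heteroscedastic model (1.1), and Section 7 concludes. Appendices A, B and C contain a guide to the assumptions, the proofs, and the cited results that we use.

## 2 Linear regression with an unknown error distribution

We observe $n$ independent copies of $(X,Y)$ from (1.1), and we take $\gamma=0$ until Section 6. Fix $\tau\in(0,1)$ with $\tau\ne1/2$. The constant $M\ge10$ is fixed, and is large enough in terms of $\tau$ and of the smoothness $\nu$ introduced later.

**(A1)** The error $\varepsilon\sim F$ is independent of $X$, with $\mathbb E\varepsilon=0$ and $\mathbb E\varepsilon^2\le M$.

**(A2)** $X\sim N(0,I_p)$ and $p\le Mn$.

This is the design of Zhou and Zou (2023), multiplied by $\sqrt n$.

Constants $c,C$, and those implied by $\asymp$ and $O_P$, depend only on $(M,\nu,\tau)$. Except in Theorem 1, $n$ is taken sufficiently large. We write $Z$ for a standard normal variable, $\varphi_t$ for the $N(0,t^2)$ density, $\varphi=\varphi_1$, and $\psi^{\rm ft}(\xi)=\int e^{i\xi y}\psi(y)\,dy$. The sample is split into three blocks of size $\lfloor n/3\rfloor$, with empirical measures $\mathbb P_1,\mathbb P_2,\mathbb P_3$.

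### 2.1 Distribution functions and expectiles

Put $g_1(r)=I\{r\le0\}$ and $g_2(r)=|r|$. For $j\in\{1,2\}$ let
$$T(c)=\mathbb E g_j(\varepsilon-c).$$
Thus $T=F$ when $j=1$. For a function $\Phi$, write $\Phi_t=\Phi*\varphi_t$ and $\Phi_0=\Phi$. The residual $r(b)=Y-X^\top b$ is distributed as $\varepsilon+\|b-\beta\|Z$, so
$$\mathbb E g_j(r(b)-c)=T_{\|b-\beta\|}(c). \tag{2.1}$$

The expectile $u_\tau(F)$ is the root of
$$J_F(u)=\mathbb E\{(2\tau-1)|\varepsilon-u|+\varepsilon-u\}.$$
This function is decreasing, with slopes between $-2$ and $-(1-|2\tau-1|)$. Given an estimator $\hat T$ for $j=2$, let $\hat u_\tau$ minimize $|(2\tau-1)\hat T(u)-u|$ to within $1/n$. Under (A1),
$$|\hat u_\tau-u_\tau|\le C\big(\|\hat T-T\|_\infty+n^{-1}\big). \tag{2.2}$$
Conversely, if $F$ and $G$ have the same mean, then
$$|u_\tau(G)-u_\tau(F)|\ge\frac{|2\tau-1|}{2}\Big|\int|y-u_\tau(F)|\,d(G-F)(y)\Big|. \tag{2.3}$$

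The loss is $\|\hat F-F\|_\infty$ for $j=1$ and $|\hat u_\tau-u_\tau|$ for $j=2$. For a given model, the *minimax error* $\mathcal R_j$ is the infimum of those $r$ for which some estimator has loss at most $r$ with probability at least $3/4$, uniformly over the model.

## 3 Estimation by reflection

In this section the error law need not have a density. We assume:

**(A3)** $\|\beta\|_0\le s$, where $1\le s\le\min(n,p)$.

The norm of $\beta$ is not restricted, and $s=p$ is allowed when $p\le n$.

### 3.1 The reflection algorithm

The map $S_b(x,y)=(-x,\,y-2x^\top b)$ reverses the covariate and keeps the residual $r(b)$. At $b=\beta$ it preserves the law of $(X,Y)$, whether or not $F$ is symmetric. Let $\mathcal C_k$ be the class of intersections of two open or closed half-spaces in $\mathbb R^{p+1}$ whose normal vectors each have at most $k$ nonzero $x$-coordinates.

**Step 1. Make the data as symmetric as possible.** Choose
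$$\hat b\in\arg\min_{\|b\|_0\le s}\ \sup_{A\in\mathcal C_{2s}}\big|\sqrt{\mathbb P_1(A)}-\sqrt{\mathbb P_1(S_bA)}\big|.$$

**Step 2. Estimate the distribution function.** Put $\hat F(c)=\mathbb P_3\{r(\hat b)\le c\}$.

**Step 3. Estimate the expectile.** With $\hat D=\mathbb P_2\{Xr(\hat b)\}$, compute $\hat u_\tau$ from
$$\hat T(c)=\mathbb P_3\big\{|r(\hat b)-c|-\tfrac12X^\top\hat D\,\mathrm{sgn}(r(\hat b)-c)\big\}.$$

### 3.2 Analysis for arbitrary error laws

The following lemma explains Step 1. If the data look symmetric about a point at distance $t$ from $\beta$, then a blur of size $t$ does little harm.

**Lemma 1.** *Let $\Phi$ be bounded and measurable, and let $t\ge0$. If $\|\Phi_{t+v}-\Phi_{t-v}\|_\infty\le\eta$ for all $v\in[0,t]$, then $\|\Phi_{t'}-\Phi\|_\infty\le2\eta$ for all $t'\in[0,2t]$.*

Our first theorem is an analogue of the Dvoretzky–Kiefer–Wolfowitz inequality for errors that are not observed.

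**Theorem 1.** *Let $\gamma=0$ and $X\sim N(0,\Sigma)$, with $p$ and the unknown $\Sigma$ arbitrary. Let $\varepsilon$ be independent of $X$, with any law $F$, and assume (A3). For $n\ge3$ and $0<\alpha<1$, with probability at least $1-\alpha$,*
$$\|\hat F-F\|_\infty\le C\left\{\Big(\frac{\log(2/\alpha)}n\Big)^{1/2}+\Big(\frac{s\log(np)}n\Big)^{3/4}\right\},$$
*where $C$ is an absolute constant.*

**Theorem 2.** *Under (A1)–(A3) with $\gamma=0$, for $j=1,2$,*
$$c\left\{n^{-1/2}+\Big(\frac{s}{n\log n}\Big)^{(2j+1)/4}\right\}\le\mathcal R_j\le C\left\{n^{-1/2}+\Big(\frac{s\log n}{n}\Big)^{(2j+1)/4}\right\}.$$

Up to logarithms, root-$n$ estimation therefore ends at $s=n^{1/3}$ for the distribution function and at $s=n^{3/5}$ for an expectile.

## 4 Exact rates for smooth errors

We now replace (A3) by the following assumptions.

**(A4)** The vector $\beta$ is arbitrary if $p\le n/10$, and $\|\beta\|\le M$ otherwise.

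**(A5)** For some $\nu>0$, $F$ has a density whose derivatives of orders $0,\ldots,\lceil\nu\rceil-1$ are bounded by $M$. The last of them is Hölder continuous with exponent $\nu+1-\lceil\nu\rceil$ and constant $M$.

Write
$$\kappa=\frac pn,\qquad h=\Big(\frac{p}{n\log n}\Big)^{1/2},\qquad\ell=\log\log n.$$

**Theorem 3.** *Under (A1), (A2), (A4) and (A5) with $\gamma=0$, for $j=1,2$ and uniformly in $1\le p\le Mn$,*
$$\mathcal R_j\asymp n^{-1/2}+h^j\min\big\{h^\nu,\ (\kappa\ell/h)^{1/2}\big\}. \tag{4.1}$$

For $\nu\ge1/2$ the second term is $h^{j+\nu}$. Root-$n$ estimation is then possible exactly when $p=O(n^{1-1/(j+\nu)}\log n)$. For $\nu<1/2$ and $p\le n^{1-c}$, the second term is $h^{j-1/2}(\kappa\ell)^{1/2}$, which does not depend on $\nu$. When $p\asymp n$, the rate is $(\log n)^{-(j+\nu)/2}$ for every $\nu$.

### 4.1 The estimator

Let $K$ be a real even Schwartz function with $K^{\rm ft}=1$ on $[-1,1]$ and $K^{\rm ft}=0$ outside $[-2,2]$. Let $K_a^q$ have Fourier transform $K^{\rm ft}(a\xi)e^{q\xi^2/2}$, and put $K_a=K_a^0$. We take $\rho=C_0\sqrt\kappa$ and $a=C_1h$, with large constants $C_0,C_1$.

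**Step 1. Fit a pilot and measure its error.** Let $b_0$ be the least-squares estimator on the first block if $p\le n/10$, and let $b_0=0$ otherwise. Let $\hat q$ be the average of $r_i(b_0)r_k(b_0)X_i^\top X_k$ over pairs $i\ne k$ in the second block. This estimates $\|b_0-\beta\|^2$; compare Dicker (2014).

**Step 2. Deconvolve the low frequencies.** With $\tilde T(c)=\mathbb P_3g_j(r(b_0)-c)$, put
$$\hat T^{\rm low}=\tilde T*K_a^{\hat q}.$$
If $h^\nu\le(\kappa\ell/h)^{1/2}$, stop here.

**Step 3. Recover the high frequencies by reflection.** For $k\ge0$, put $a_k=2^{-k}a$ and
$$\phi_k=g_j*(K_{a_{k+1}}-K_{a_k}),\qquad A_k(b)(c)=\mathbb P_3\phi_k(r(b)-c).$$
Choose
$$\hat b_k\in\arg\min_{\|b-b_0\|\le\rho}\ \sup_{\|v\|\le2\rho}\|A_k(b+v)-A_k(b-v)\|_\infty.$$
Return $\hat T=\hat T^{\rm low}+\sum_{k<k^*}A_k(\hat b_k)$, where $k^*$ is the first $k$ with $a_k<\kappa(\ell+k)$.

### 4.2 The lower bound

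If the posterior of $\beta$ cannot concentrate at scale $r$, then frequencies above $r^{-1}\sqrt{12\log n}$ in the error density cannot be detected.

**Lemma 2.** *Assume (A2) and $\gamma=0$. Give $\beta$ a prior with $\mathbb E\|\beta\|^2\le M$. Let $f^0,f^1$ be densities with second moments at most $M$. Suppose that $\Delta=f^1-f^0$ satisfies $\|\Delta\|_2^2\le n$, and that $\Delta^{\rm ft}(\xi)=0$ for $|\xi|<r^{-1}\sqrt{12\log n}$.*

*Consider any $n-1$ observations, each assigned the error density $f^0$ or $f^1$. Let $\beta',\beta''$ be independent posterior draws given these observations and, optionally, side information about their errors. Suppose that in every such case*
$$P(\|\beta'-\beta''\|\le r)\le n^{-6}. \tag{4.2}$$
*Then the marginal laws of the $n$ observations under $f^0$ and under $f^1$ are within $C/n$ in total variation.*

**Remark 1.** For $p\le n/10$, Theorem 3 also holds when $X\sim N(0,\Sigma)$ with an unknown positive definite $\Sigma$. The column space of the design is uniformly distributed, so we may redraw a standard Gaussian matrix $\tilde{\mathbf X}$ conditionally on having that column space. The new coefficient vector is random. Adding $\tilde{\mathbf X}b$ to the response, with a sufficiently diffuse normal $b$, makes it independent of the design and errors up to an arbitrarily small total variation error.

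## 5 Estimation in polynomial time

The reflection steps are nonconvex searches. The next theorem shows that their gain is out of reach of efficient algorithms, under a standard assumption of lattice cryptography. Real inputs are handled as in Bruna et al. (2021).

**Theorem 4.** *Assume (A1), (A2), (A4) and (A5) with $\gamma=0$, and let $j\in\{1,2\}$.*

*(a) The polynomial-time estimator based on $\hat T^{\rm low}$ has loss at most $C(n^{-1/2}+h^{j+\nu})$ with probability at least $3/4$.*

*(b) Let $p=\lceil n^\alpha\rceil$ with $0<\alpha<1$, and let $\eta>0$. Suppose that a polynomial-time estimator has loss at most $\kappa^{(j+\nu)/2}n^{-\eta}$ with probability at least $3/4$, uniformly over the model and for all large $n$. Then the worst-case lattice problems GapSVP and SIVP can be approximated within polynomial factors in quantum polynomial time.*

The class (A1) contains the class in Theorem 4 for arbitrarily small $\nu$. Over (A1), under the lattice assumption, no polynomial-time estimator of $F$ is therefore uniformly root-$n$ consistent for any $\alpha>0$. By Theorem 1, the reflection estimator is root-$n$ consistent for every $\alpha<1/3$.

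## 6 Error expectiles under heteroscedasticity

We return to (1.1) in the proportional regime, which includes $p>n$.

**(A6)** $p\ge n/M$, $\|\beta\|\le M$, $\|\gamma\|\le M$, $\mathbb E\varepsilon^2\ge1/M$ and $\mathbb E\varepsilon^4\le M$.

The law $F$ is the conditional law of $Y$ given $X^\top\beta=X^\top\gamma=0$. We do not need consistent estimates of these two indices. It is enough to measure them with Gaussian errors of estimable covariance. Put $\mathbf y=(Y,Y^2)^\top$ and
$$\hat A=\mathbb P_1(X\mathbf y^\top),\qquad\hat S=\frac{p}{\lfloor n/3\rfloor}\mathbb P_1(\mathbf y\mathbf y^\top).$$
Let $L\ge0$ be an even Schwartz function on $\mathbb R^2$ that is positive on the closed unit disc and has $L^{\rm ft}$ supported in that disc. For instance, square the Fourier transform of a smooth, even, nonnegative bump of radius $1/2$. With $a=C_2(\log n)^{-1/2}$ and $C_2$ large, define
$$\omega(x)=\frac1{4\pi^2}\int L^{\rm ft}(\xi)\exp\Big(\frac{i\xi^\top\hat A^\top x}{a}+\frac{\xi^\top\hat S\xi}{2a^2}\Big)d\xi,\qquad
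\hat T(c)=\frac{\mathbb P_3\{\omega(X)|Y-c|\}}{\mathbb P_3\,\omega(X)}. \tag{6.1}$$

**Theorem 5.** *In model (1.1), under (A1), (A2) and (A6),*
$$\mathcal R_2\asymp(\log n)^{-1/2}\qquad\text{and}\qquad\mathcal R_1\asymp1.$$
*The first rate is attained by the polynomial-time estimator (6.1). Both lower bounds hold even if it is known that $\gamma=0$ and that $\beta$ is supported on a given set of $\lfloor n/M\rfloor$ coordinates.*

Thus the expectile needed by the high-dimensional Newey–Powell test can be estimated consistently under heteroscedasticity, without sparsity. When a positive fraction of the coefficients may be nonzero, no method has a polynomial rate uniformly over this model.

## 7 Concluding Remarks

Two effects govern the estimation of the error law. Uncertainty about $\beta$ hides features of $F$ that are finer than $h$. A feature that carries enough information locates $\beta$ and so reveals itself. The balance between the two gives the exponents $3/4$ and $5/4$, and under the lattice assumption the second effect cannot be exploited efficiently.

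The results have three main limits. All of them use a Gaussian design. Theorem 2 leaves a logarithmic gap. Theorem 5 concerns the estimation of $u_\tau$, and makes no claim about the size of a test that uses an inaccurate value of it. Natural next questions are the rates under heteroscedasticity when $p=o(n)$, and the sharp constants when $p\asymp n$.

# Appendix

## A Assumptions

Theorem 1 uses only (A3), a centered Gaussian design and independent errors. Theorem 2 uses (A1)–(A3). Theorems 3 and 4 use (A1), (A2), (A4) and (A5). Theorem 5 uses (A1), (A2) and (A6), and is the only result that allows $\gamma\ne0$.

## B Proofs

For the lower bounds, fix a real even Schwartz function $\psi$ with $\int|\psi|=2$, such that $\psi^{\rm ft}\ge0$ is supported in $1\le|\xi|\le2$. All moments of $\psi$ vanish, while
$$\int|y|\psi(y)\,dy=-\frac1\pi\int\xi^{-2}\psi^{\rm ft}(\xi)\,d\xi\ne0. \tag{B.1}$$
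We use the usual two-point argument. If two mixtures over $\beta$ are at total variation distance below $1/2$, then $\mathcal R_j$ is at least half the distance between their targets.

### B.1 Proof of Lemma 1

Assume $t>0$, and put $v=t-t'^2/(4t)\in[0,t]$. Then $t-v\le t'$ and $(t+v)^2-(t-v)^2=4t^2-t'^2$. Convolving $\Phi_{t+v}-\Phi_{t-v}$ with the centered normal law of variance $t'^2-(t-v)^2$ gives $\|\Phi_{2t}-\Phi_{t'}\|_\infty\le\eta$. Apply this at $t'$ and at $0$. ∎

### B.2 Proof of Theorem 1

The logarithm of the number of subsets that $\mathcal C_{3s}$ cuts from $2n$ points is at most $Cs\log(np)$. Put
$$\zeta=C\{s\log(np)+\log(2/\alpha)\}/n.$$
By Lemma 3, with probability at least $1-\alpha/2$ we have $|\sqrt{\mathbb P_1(A)}-\sqrt{P(A)}|\le\sqrt\zeta$ on $\mathcal C_{3s}$. We work on this event.

For $s$-sparse $b$, the map $S_b$ sends $\mathcal C_{2s}$ into $\mathcal C_{3s}$. Since $S_\beta$ preserves $P$, the criterion of Step 1 is at most $2\sqrt\zeta$ at $\beta$, and hence at $\hat b$. Consequently,
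$$|P(A)-P(S_{\hat b}A)|\le4\sqrt\zeta\,\Big\{\sqrt{P(A)}+\sqrt{P(S_{\hat b}A)}\Big\},\qquad A\in\mathcal C_{2s}. \tag{B.2}$$

Condition on the first block. Put $D=\beta-\hat b$ and $t^2=D^\top\Sigma D$. If $t=0$, the residuals in the other blocks equal the errors, and (B.4) below is trivial. Otherwise let $Z=X^\top D/t$ and $r=r(\hat b)=\varepsilon+tZ$. The map $S_{\hat b}$ sends $(Z,r)$ to $(-Z,r)$.

First take $A=\{Z>0,\ r\le c\}$. Then
$$P(S_{\hat b}A)-P(A)=\tfrac12P(c-t|Z|<\varepsilon\le c+t|Z|)\ge\tfrac12P(|Z|>1)\,P(|\varepsilon-c|\le t).$$
By (B.2),
$$Q(t):=\sup_cP(|\varepsilon-c|\le t)\le C\sqrt\zeta. \tag{B.3}$$

Next take $A=\{r-vZ\le c<r+vZ\}$ with $0\le v\le t$. This set belongs to $\mathcal C_{2s}$, and
$$P(A)-P(S_{\hat b}A)=P(r-vZ\le c)-P(r+vZ\le c)=F_{t-v}(c)-F_{t+v}(c).$$
Both $A$ and $S_{\hat b}A$ lie in $\{|\varepsilon-c|\le2t|Z|\}$, which has probability at most $\mathbb E(2|Z|+1)Q(t)$. Hence (B.2) and (B.3) give $\|F_{t-v}-F_{t+v}\|_\infty\le C\zeta^{3/4}$. By Lemma 1,
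$$\sup_{0\le t'\le t}\|F_{t'}-F\|_\infty\le C\zeta^{3/4}. \tag{B.4}$$

The residuals in the third block are i.i.d. with law $F_t$, so the Dvoretzky–Kiefer–Wolfowitz inequality bounds $\|\hat F-F_t\|_\infty$. We may assume $\log(2/\alpha)\le n$, since the theorem is trivial otherwise. The contribution of $\log(2/\alpha)$ to $\zeta^{3/4}$ is then absorbed in the square-root term. ∎

### B.3 Proof of Theorem 2

For the lower bounds, restrict $\beta$ to the first $s$ coordinates. The other covariates then carry no information. Apply the lower bound of Theorem 3, proved in Section B.5, with $s$ in place of $p$ and $\nu=1/2$.

The upper bound for $j=1$ is Theorem 1. For $j=2$, use the notation of Section B.2 with $\alpha=1/10$, so that $\zeta\asymp s\log n/n$. If $\zeta$ exceeds a small constant, the estimator $0$ suffices, because $|u_\tau|\le C$. Otherwise, (A1) and Chebyshev's inequality give $Q(t)\ge c\min(t,1)$, and (B.3) yields $t\le C\sqrt\zeta$.

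Given the first block, $\hat D$ has mean $D$ and covariance at most $CI_p/n$. Thus
$$\|\hat D\|=O_P(1),\qquad D^\top\hat D-t^2=O_P(tn^{-1/2}).$$
Suppose $t>0$, and let $f_t$ be the density of $F_t$. Gaussian integration by parts gives $\mathbb E\{X\,\mathrm{sgn}(r-c)\}=2Df_t(c)$. Also $\|f_t\|_\infty\le1/t$. By Lemma 4, uniformly in $c$,
$$\hat T(c)=T_t(c)-t^2f_t(c)+O_P(n^{-1/2}).$$
Since $\partial_qT_{\sqrt q}=f_{\sqrt q}$,
$$T_t-T-t^2f_t=\int_0^{t^2}(f_{\sqrt q}-f_t)\,dq=\int_0^{t^2}\big(F-F_{\sqrt{t^2-q}}\big)*\varphi_{\sqrt q}'\,dq.$$
By (B.4) and $\|\varphi_{\sqrt q}'\|_1\le q^{-1/2}$, this is at most $Ct\zeta^{3/4}\le C\zeta^{5/4}$ in absolute value. If $t=0$, then $\hat T$ is conditionally unbiased, and Lemma 4 applies directly. Now use (2.2). ∎

### B.4 Proof of Lemma 2

Change the error density from $f^0$ to $f^1$ one observation at a time. At step $i$, let $\mu$ be the conditional law of $X_i^\top\beta$ given $X_i$, the other observations and their side information. The total variation cost of the step is at most $\frac12\mathbb E\|\Delta*\mu\|_1$.

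The vector $X_i$ is independent of the two posterior draws, so
$$\mathbb E|\mu^{\rm ft}(\xi)|^2=\mathbb E\exp(-\xi^2\|\beta'-\beta''\|^2/2).$$
By (4.2), this is at most $2n^{-6}$ on the support of $\Delta^{\rm ft}$. Plancherel's identity gives $\mathbb E\|\Delta*\mu\|_2^2\le2n^{-5}$. Use the Cauchy–Schwarz inequality on $[-n,n]$ and second moments outside it:
$$\mathbb E\|\Delta*\mu\|_1\le(2n\cdot2n^{-5})^{1/2}+Cn^{-2}\le Cn^{-2}.$$
Sum over the $n$ steps. ∎

### B.5 Proof of Theorem 3: the lower bound

Let $f^0(y)\propto(1+y^2)^{-3}$, and let $u_0$ be its $\tau$th expectile. For $0<w\le1$, put
$$f^1=f^0+\Delta,\qquad\Delta(y)=\lambda\psi\{(y-u_0)/w\}.$$
If $0<\lambda\le cw^\nu$, then $|\Delta|\le f^0$, and both densities satisfy (A1) and (A5). By (2.3) and (B.1), their targets differ by at least $c\lambda w^j$.

Take $\beta=0$, $w=1$ and $\lambda=cn^{-1/2}$. The chi-square divergence per observation is at most $C\lambda^2$, which gives $\mathcal R_j\ge cn^{-1/2}$. The second term of (4.1) is $o(n^{-1/2})$ when $p\le2n^{1/4}$. We may therefore assume $p\ge n^{1/4}$.

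Let the prior $\pi$ be uniform on the ball of radius $\sqrt\kappa$. Take
$$r=c_1\sqrt\kappa,\qquad w=\frac r{\sqrt{12\log n}},\qquad\lambda=c_2\min\{h^\nu,(\kappa\ell/h)^{1/2}\},$$
with small constants $c_1,c_2$. Since $w\asymp h$, Lemma 2 will finish the proof once we verify (4.2).

**Overlap of one observation.** Fix $b,b'$ in the ball, and put $U=X^\top b$ and $U'=X^\top b'$. We claim that for $f\in\{f^0,f^1\}$,
$$\mathbb E\int\frac{f(y-U)f(y-U')}{f^0(y)}\,dy\le1+C_*\kappa+C_*\lambda^2w\,e^{-\|b-b'\|^2/(2w^2)}, \tag{B.5}$$
where $C_*$ does not depend on $c_1,c_2\le1$.

Since $|(\log f^0)'|\le3$, the function $\chi_U(y)=f^0(y-U)/f^0(y)-1$ is bounded in absolute value by $e^{3|U|}-1$. It also has mean zero under $f^0$. Expand the product in (B.5).

- The term without $\Delta$ equals $1+\mathbb E\int\chi_U\chi_{U'}f^0\le1+C\kappa$.
- Since $\int\Delta=0$, each cross term is at most $\|\Delta\|_1C\sqrt\kappa\le Cw\sqrt\kappa\le C\kappa$.
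- In the last term, replace $1/f^0(y)$ by $1/f^0(u_0)$. The function $1/f^0$ is a polynomial, so the substitution $y=u_0+U+wz$ bounds the error by $Cw(\sqrt\kappa+w)\le C\kappa$.

What remains is a constant times
$$\mathbb E\int\Delta(y-U)\Delta(y-U')\,dy=\frac1{2\pi}\int|\Delta^{\rm ft}(\xi)|^2e^{-\xi^2\|b-b'\|^2/2}d\xi\le C\lambda^2w\,e^{-\|b-b'\|^2/(2w^2)}.$$
This proves (B.5).

**Spread of the posterior.** Let $Q_0$ be the law of $n-1$ observations in which the responses have density $f^0$ and are independent of the covariates. Let $\Lambda_b$ be the likelihood ratio, with respect to $Q_0$, of the observations in Lemma 2 when $\beta=b$. Put
$$\Lambda=\int\Lambda_b\,d\pi(b),\qquad N=\iint_{\|b-b'\|\le r}\Lambda_b\Lambda_{b'}\,d\pi(b)\,d\pi(b').$$
Since $N\le\Lambda^2$,
$$P(\|\beta'-\beta''\|\le r)=\mathbb E_{Q_0}(N/\Lambda)\le(\mathbb E_{Q_0}N)^{1/2}.$$

Choose $c_1=e^{-C_*-2}$. Then choose $c_2$ so small that $C_*n\lambda^2w\le p\ell/4$ and $\lambda\le cw^\nu$. Under $\pi\otimes\pi$, the event $\|b-b'\|\le x$ has probability at most $(x/\sqrt\kappa)^p$. Split the integral at $\|b-b'\|=w\sqrt\ell$, and use (B.5) together with $\ell e^{-\ell/2}\le1$:
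$$\mathbb E_{Q_0}N\le e^{(C_*+1)p}c_1^p+e^{C_*p+p\ell/4}\Big(\frac{\ell}{\log n}\Big)^{p/2}\le2e^{-p}.$$
As $p\ge n^{1/4}$, (4.2) follows. ∎

### B.6 Proof of the upper bound in Theorem 3, and of Theorem 4(a)

By appending independent normal covariates if necessary, assume $p\ge n^{1/4}$. This leaves the order of (4.1) unchanged. Theorem 4(a) for smaller $p$ is treated at the end.

**The pilot.** Put $t=\|b_0-\beta\|$. Then $\mathbb Et^2\le C\kappa$, by the inverse Wishart mean when $p\le n/10$ and by (A4) otherwise. Given the first block and $t\le\rho$, we have $\|\mathbb E\{r(b_0)^2XX^\top\}\|\le C$. Hence $\hat q$ has mean $t^2$ and variance at most $C(t^2/n+p/n^2)$.

Choose $C_0$ so that, with probability at least $0.9$,
$$t\le\rho,\qquad|\hat q-t^2|\le C\sqrt p/n.$$
We work on this event, on which $|\hat q|\le C\kappa$. For any given $\iota>0$, a large $C_1$ ensures that $e^{2|\hat q|/a^2}\le n^\iota$.

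**Low frequencies.** Put $E=\tilde T-T_t$, which is conditionally centered by (2.1). Then
$$\hat T^{\rm low}=T*K_a^{\hat q-t^2}+E*K_a^{\hat q}.$$
We have $|\hat q-t^2|\le a^2$ and $\partial_qK_a^q=-\frac12(K_a^q)''$. For $|q|\le a^2$, (A5) gives $\|T*(K_a^q)''\|_\infty\le Ca^{\min(\nu,1)-1}$. Thus
$$\|T*K_a^{\hat q-t^2}-T*K_a\|_\infty\le Cn^{-1/2}(\log n)^{1/2}h^{\min(\nu,1)}. \tag{B.6}$$

Put $H=\sqrt\kappa\ge a$. Since $|\hat q|\le CH^2$, we have $\|K_H^{\hat q}\|_1\le C$. Lemma 4 gives $\|E*K_H^{\hat q}\|_\infty=O_P(n^{-1/2})$.

The remaining part is
$$G(c)=(\mathbb P_3-P)\chi(r(b_0)-c),\qquad\chi=g_j*(K_a^{\hat q}-K_H^{\hat q}).$$
The transform $\chi^{\rm ft}$ is supported in $1/H\le|\xi|\le2/a$ and is bounded by $Cn^\iota/|\xi|$. Hence $\|\chi\|_2^2\le Cn^{2\iota}H$ and $\|\chi\|_\infty\le Cn^\iota\ell$. The residual density is bounded by $M$, so the fourth moment formula for a sample mean gives
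$$\mathbb E\|G\|_4^4\le C\big(n^{-2}\|\chi\|_2^4+n^{-3}\|\chi\|_\infty^2\|\chi\|_2^2\big)\le Cn^{4\iota-2}H^2.$$
Since $G=G*K_{a/2}$, Hölder's inequality gives $\|G\|_\infty\le Ca^{-1/4}\|G\|_4$. Also $H^2/a\le h\log n$.

Both $\|G\|_\infty$ and (B.6) are therefore $O_P(n^{-1/2+2\iota}h^{\nu'})$, where $\nu'=\min(\nu,1/4)$. If $h^{\nu'}\le n^{-2\iota}$, this is $O_P(n^{-1/2})$. Otherwise, for $\iota$ small in terms of $\nu$,
$$h^{j+\max(\nu,1/2)}\ge n^{-1/4}\ge n^{-1/2+2\iota}.$$
In either case,
$$\|\hat T^{\rm low}-T*K_a\|_\infty=O_P\big(n^{-1/2}+h^{j+\max(\nu,1/2)}\big). \tag{B.7}$$
This is within the rate (4.1), because $\kappa\ell/h\ge h$.

All moments of $K$ of positive order vanish. Taylor's formula thus gives
$$\|T-T*K_x\|_\infty\le Cx^{j+\nu},\qquad 0<x\le1. \tag{B.8}$$
With (2.2), this proves Theorem 4(a) for $p\ge n^{1/4}$. It also proves Theorem 3 when the estimator stops at Step 2.

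**A uniform deviation bound.** We have $\phi_k=a_k^{j-1}\phi(\cdot/a_k)$ for a fixed Schwartz function $\phi$. We claim that, with probability tending to one, for all $k<k^*$,
$$\sup_{\|b-\beta\|\le4\rho}\|A_k(b)-\mathbb EA_k(b)\|_\infty\le\eta_k:=Ca_k^{j-1/2}\{\kappa(\ell+k)\}^{1/2}. \tag{B.9}$$

Write $W(b,c)=\phi\{(r(b)-c)/a_k\}$. It is bounded and has variance at most $Ca_k$. Suppose that $\|b-b'\|+|c-c'|\le xa_k$. Integrate the derivative of $W$ along the segment between these points, condition on $X$, and use the bounded error density. This gives
$$\mathbb E|W(b,c)-W(b',c')|^m\le m!\,(Cx)^ma_k,\qquad m\ge2.$$
By Bernstein's inequality, the centered empirical mean of this difference is at most $Cx\{(a_kz/n)^{1/2}+z/n\}$ in absolute value, except with probability $2e^{-z}$. The same bound with $x=1$ holds for $W$ itself.

The set $\{\|b-\beta\|\le4\rho,\ |c|\le n^2\}$ has a $2^{-i}a_k$-net whose cardinality has logarithm at most $Cp(\ell+k+i)$. Chain along these nets, taking $z=C'p(\ell+k+i)$ at level $i$. The failure probabilities sum to $o(1)$ over $i$ and $k$. The resulting bound is
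$$C\sum_{i\ge0}2^{-i}\big[\{a_k\kappa(\ell+k+i)\}^{1/2}+\kappa(\ell+k+i)\big]\le C\{a_k\kappa(\ell+k)\}^{1/2},$$
where we used $a_k\ge\kappa(\ell+k)$.

With probability tending to one, all residuals over the ball are at most $n$ in absolute value. For $|c|>n^2$, both the empirical and the population mean of $W$ are then $O(n^{-2})$. This proves (B.9).

**High frequencies.** Fix $k<k^*$ and put $\Phi=T*(K_{a_{k+1}}-K_{a_k})$. Then $\mathbb EA_k(b)=\Phi_{\|b-\beta\|}$. By (B.9), the criterion of Step 3 is at most $2\eta_k$ at $\beta$, and hence at $\hat b_k$.

Let $t_k=\|\hat b_k-\beta\|\le2\rho$. Taking vectors parallel to $\hat b_k-\beta$ in the criterion gives
$$\|\Phi_{t_k+v}-\Phi_{t_k-v}\|_\infty\le4\eta_k,\qquad 0\le v\le t_k.$$
Lemma 1 and (B.9) yield $\|A_k(\hat b_k)-\Phi\|_\infty\le9\eta_k$.

By (B.8) and the definition of $k^*$, the omitted bands contribute at most $Ca_{k^*}^j\le C\eta_{k^*}$. Finally,
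$$\sum_{k\ge0}\eta_k\le Ch^{j-1/2}(\kappa\ell)^{1/2}.$$
Together with (B.7) and (2.2), this proves Theorem 3.

**Theorem 4(a) for $p<n^{1/4}$.** Here append covariates only until $p\ge(\log n)^3$. This does not change the order of $n^{-1/2}+h^{j+\nu}$, since $j+\nu>1$. The proof of (B.7) used a lower bound on $p$ only to get $|\hat q-t^2|\le a^2$, which still holds. So (B.7) and (B.8) apply. ∎

### B.7 Proof of Theorem 4(b)

We solve the decision problem of Lemma 5. Rejection sampling on the phase is taken from Bruna et al. (2021). The Gaussian decomposition below is familiar from Brakerski and Döttling (2020).

Given $d$, set $n=\lceil d^{(j+\nu)/\eta}\rceil$. We may decrease $\eta$ so that $p>d$. Let $u_0\ne0$ be the $\tau$th expectile of $\varphi$. Let $\xi$ be the smallest number with $\xi\ge72\sqrt{d/\kappa}$ and $\xi u_0\in2\pi\mathbb Z$. Take $4n$ input pairs, and put $\sigma^2=1/(36n)$.

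**Making the secret Gaussian.** Draw $R$ with the law of $\xi\|V\|$, where $V\sim N(0,\sigma^2I_p)$. With probability tending to one, $R\ge6\sqrt d$.

Append $p-d$ independent normal coordinates to each input vector. Add $(R^2-36d)^{1/2}$ times the first new coordinate to its phase. Then apply one uniformly random rotation to all the vectors.

Up to $o(1)$ in total variation, we now have a standard Gaussian $4n\times p$ matrix $\mathbf X$ and phases $\vartheta_i$. In the uniform case, the phases are independent and uniform. In the structured case,
$$\vartheta_i=\xi X_i^\top V+G_i\pmod{2\pi},$$
where $V\sim N(0,\sigma^2I_p)$ is unobserved and independent of $\mathbf X$. In the uniform case, introduce such a $V$ for the analysis.

**Making regression data.** With probability tending to one, $\sigma^2\mathbf X\mathbf X^\top\preceq I$. Draw
$$\mathbf z\sim N(0,I-\sigma^2\mathbf X\mathbf X^\top),\qquad b\sim N(0,n^2I_p),$$
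and set $\mathbf Y=\mathbf Xb+\mathbf z$. Then $\mathbf Y=\mathbf X\beta+\boldsymbol\varepsilon$, with $\beta=b-V$ and $\boldsymbol\varepsilon=\mathbf z+\mathbf XV$.

Given $\mathbf X$, the vector $\boldsymbol\varepsilon$ is $N(0,I)$. Given all variables other than $b$, the law of $\beta$ is within $\|V\|/n$ of $N(0,n^2I_p)$ in total variation. So, up to $o(1)$, $\beta$ is independent of those variables.

**Rejection sampling.** Keep observation $i$ with probability
$$\tfrac12\{1+\xi^{-\nu}\cos(\xi z_i+\vartheta_i)\}.$$
With probability tending to one at least $n$ observations are kept, and we use the first $n$. In the uniform case their error density is $\varphi$. In the structured case $\xi z_i+\vartheta_i=\xi\varepsilon_i+G_i$ modulo $2\pi$, so their error density is proportional to
$$\varphi(y)\{1+e^{-1/2}\xi^{-\nu}\cos\xi y\}.$$
The normalizing constant is $1+O(e^{-\xi^2/2})$. Both densities satisfy (A1) and (A5).

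**Deciding.** Integration by parts gives
$$\int_{-\infty}^{\pi/(2\xi)}\varphi(y)\cos\xi y\,dy=\frac{\varphi(0)}\xi+O(\xi^{-2}),\qquad
\int|y-u_0|\varphi(y)\cos\xi y\,dy=-\frac{2\varphi(u_0)}{\xi^2}+O(\xi^{-3}).$$
Hence the two values of $F(\pi/(2\xi))$ when $j=1$, or of $u_\tau$ when $j=2$, differ by at least
$$c\,\xi^{-j-\nu}\ge c\,\kappa^{(j+\nu)/2}n^{-\eta/2}.$$
For large $d$ this exceeds twice the assumed estimation error. Choosing the value nearer to the estimate is correct with probability at least $3/4-o(1)$ in each case. All steps take time polynomial in $d$, so Lemma 5 applies. ∎

### B.8 Proof of Theorem 5

**Upper bound.** A direct calculation gives
$$A:=\mathbb E(X\mathbf y^\top)=(\beta,\ 2\gamma\,\mathbb E\varepsilon^2).$$
By (A6), it follows that
$$|Y-\varepsilon|\le C\|A^\top X\|(1+|\varepsilon|). \tag{B.10}$$

Let $\Pi$ project onto a plane containing $\beta$ and $\gamma$. The fourth moment bound gives $\|\Pi\hat A-A\|=O_P(n^{-1/2})$. The vectors $(I-\Pi)X_i$ are independent of the responses. Given the responses, $(I-\Pi)\hat A$ therefore has, in a suitable basis, $p-2$ independent centered normal rows with covariance $\hat S/p$. Hence
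$$S:=\hat A^\top(I-\Pi)\hat A=\hat S+O_P(n^{-1/2}),\qquad\|\hat S\|=O_P(1).$$
Condition on a first block for which these bounds hold with fixed constants, an event of probability at least $0.9$. Choose $C_2$ so that $|\omega|\le Cn^{1/10}$ on this event.

For a new observation, put $V=\hat A^\top\Pi X$. Then $\hat A^\top X-V\sim N(0,S)$ is independent of $(\Pi X,\varepsilon)$. Integrating it out in (6.1) gives
$$\mathbb E\{\omega(X)\mid\Pi X,\varepsilon\}=L(V/a)+O(n^{-1/2}\log n).$$

A centered Gaussian vector $V$ in $\mathbb R^2$, even a degenerate one, satisfies $P(\|V\|\le xa)\le x^2P(\|V\|\le a)$ for $x\ge1$. This holds because its density on its support decreases along rays. The covariance of $V$ is bounded, and $L$ decays rapidly. Therefore
$$\mathbb EL(V/a)\ge ca^2,\qquad\mathbb E\{\|V\|L(V/a)\}\le Ca\,\mathbb EL(V/a). \tag{B.11}$$

Subtract $|c|$ from $\hat T(c)$, and apply Lemma 4 to the numerator and Chebyshev's inequality to the denominator. Uniformly in $c$,
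$$\hat T(c)=\frac{\mathbb E\{L(V/a)|Y-c|\}}{\mathbb EL(V/a)}+O_P(n^{-1/3}).$$
If $Y$ is replaced by $\varepsilon$, the ratio equals $T(c)$, by independence. The replacement costs $O(a)$, by (B.10), (B.11) and $\|A^\top X-V\|\le Cn^{-1/2}\|\Pi X\|$. Now use (2.2). The bound $\mathcal R_1\le1$ is trivial.

**Lower bounds.** Take $\gamma=0$ and $d=\lfloor n/M\rfloor$. Give the $d$ specified coordinates of $\beta$ the prior $N(0,I_d/n)$, and set the others to zero. Then $\|\beta\|\le M$ with probability tending to one. Put
$$r^2=\frac d{20n},\qquad w=\frac r{\sqrt{12\log n}}.$$
Let $u_0$ be the $\tau$th expectile of $\varphi$. The positive and negative parts $\psi_\pm$ of $\psi$ are even probability densities. For a small fixed $\lambda\le1/(8M)$, define
$$f^\pm(y)=(1-\lambda)\varphi(y)+\frac\lambda w\,\psi_\pm\Big(\frac{y-u_0}w\Big).$$
Both densities have mean $\lambda u_0$. After a common translation, which affects none of the arguments below, they satisfy (A1) and (A6). Their difference satisfies the conditions on $\Delta$ in Lemma 2.

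As side information, reveal which observations come from the second mixture component, together with their errors. Except with probability $e^{-cn}$, there are at most $d/2$ of them, and the design on the $d$ coordinates has squared operator norm at most $9n$.

On this event, the posterior of $\beta$ is Gaussian on an affine space of dimension at least $d/2$, and its precision there is at most $10n$. So $\|\beta'-\beta''\|^2$ stochastically dominates $\chi^2_{\lceil d/2\rceil}/(5n)$. This proves (4.2). By Lemma 2, the two mixtures are within $C/n$ in total variation.

Their distribution functions differ by $c\lambda$ in the supremum norm, so $\mathcal R_1\ge c$.

For the expectiles, $J_\varphi(u_0)=0$ implies $|J_{f^+}(u_0)|\le C\lambda w$. Hence $u_\tau(f^+)=u_0+wz$ with $|z|\le C\lambda$. By (2.3) and (B.1), for $\lambda$ small enough,
$$|u_\tau(f^+)-u_\tau(f^-)|\ge c\lambda w\Big|\int|y-z|\psi(y)\,dy\Big|\ge c'(\log n)^{-1/2}.$$
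This completes the proof. ∎

## C Auxiliary definitions and lemmas

**Lemma 3** (relative deviations of Vapnik and Chervonenkis; see Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). *Let a class of sets cut at most $N$ subsets from any $2m$ points, and let $\mathbb P$ be the empirical measure of $m$ independent draws from $P$. With probability at least $1-\alpha$, every set $A$ in the class satisfies*
$$\big|\sqrt{\mathbb P(A)}-\sqrt{P(A)}\big|\le2\{\log(8N/\alpha)/m\}^{1/2}.$$

**Lemma 4** (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). *For a VC-subgraph class $\mathcal G$ with envelope $\bar g$ and a sample of size $m$,*
$$\mathbb E\sup_{g\in\mathcal G}|(\mathbb P-P)g|\le C(P\bar g^2/m)^{1/2},$$
*where $C$ depends only on the VC index.*

We apply Lemma 4 to the classes $I\{r\le c\}$, $\mathrm{sgn}(r-c)$ and $|r-c|-|c|$, indexed by $c$ and possibly multiplied by a fixed function. Before that multiplication, their envelopes are $1$, $1$ and $|r|$.

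**Lemma 5** (continuous learning with errors; Bruna et al., 2021). *Let $\theta$ be uniform on the unit sphere of $\mathbb R^d$. Consider polynomially many pairs $(x_i,\vartheta_i)$, independent given $\theta$, with $x_i\sim N(0,I_d)$. Either*
$$\vartheta_i=6\sqrt d\,x_i^\top\theta+G_i\pmod{2\pi}$$
*for all $i$, with independent $G_i\sim N(0,1)$, or the $\vartheta_i$ are uniform and independent of the $x_i$. Suppose that a polynomial-time algorithm distinguishes the two cases with advantage bounded away from zero. Then GapSVP and SIVP on arbitrary $d$-dimensional lattices can be approximated within polynomial factors in quantum polynomial time.*

Here GapSVP is the decision version of the shortest vector problem, and SIVP is the shortest independent vectors problem. In the normalization of Bruna et al., our frequency is $6\sqrt{d/(2\pi)}\ge2\sqrt d$ and our noise width is $(2\pi)^{-1/2}<1$, as their theorem requires.
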